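# Community Size and the Price of Operating Envelopes on Linearized Radial Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operating envelopes (OEs) are limits that keep a feeder safe however their holders combine them. We determine how much welfare this independence costs when OEs are issued to possibly overlapping energy communities, each containing at most $k$ of the feeder's $N$ members. The feeder is radial, single-phase and linearized, with symmetric ratings and a common voltage band. The *price* of a system of OEs is the worst ratio, over concave utilities and net-metering rates, of the gain over self-supply under central dispatch to the gain inside the OEs. Over all feeders, the best attainable price is unbounded for $k=1$, is $\Theta(N)$ for $k=2,3$, and is $\Theta(\log N/\log k)$ for $4\le k\le N$. Limits on meters and community totals have price at least $2N-1$ on a uniform path, whatever the community sizes. With size unrestricted, OEs that each limit one scalar trade retain a logarithmic price on linearized multiphase radial feeders with symmetric limits. On linear meshed networks with symmetric limits, a member at every bus and nonbinding meter ratings, their best price equals the $L_1$-distortion of a transportation cost space.

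## I. Introduction

Rooftop solar and flexible loads let neighbors gain by sharing energy, but the resulting two-way flows can overload lines and push voltages out of band. A distribution system operator (DSO) that cannot approve each exchange publishes *operating envelopes* in advance. Each holder checks only its own OE, so the network must withstand every combination of permitted actions. This independence makes OEs practical, but it also excludes some safe dispatches.

Alahmed, Cavraro, Bernstein and Tong [1] showed that, once OEs are fixed at the members' meters, a uniform price attains the largest welfare those OEs allow. They closed by asking how much flexibility the OEs themselves remove, and how this compares with OEs at the community's point of common coupling (PCC). Their later papers price a community under a given PCC envelope [2] and under the network's voltage constraints [3].

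We answer the worst-case form of their question for all OE designs at once. The DSO may form any number of overlapping communities and give each an OE of any convex shape. It must do so before it knows the members' utilities and renewable outputs. How large must the communities be to preserve the gains from sharing?

Most OE designs are boxes [4]. The closest work is by Jalilian et al. [5], who give one coordinated cohort a polytope, give everyone else an interval, and measure the improvement numerically. Markets for limits [6] and coordinated multilateral trading [7], [8] clear or curtail trades against the network model, so one trade's admissibility depends on the others. Sums of segments have been used to aggregate device flexibility [9]. With line ratings alone, our problem resembles vertex sparsification, where Goranci and Räcke [10] replace a unit-capacity tree by pairwise capacities within a factor of two. We know of no earlier welfare bound for OEs in terms of community size.

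For linearized single-phase radial feeders with symmetric ratings and a common voltage band, we show that:

★ Communities of at most three members lose at least a linear factor on some feeders, while communities of four lose only $O(\log N)$ on every feeder.

★ The optimal worst-case factor is $\Theta(\log N/\log k)$ for every size $4\le k\le N$.

★ Meter and PCC limits can lose a linear factor however the communities are chosen.

We also treat multiphase and meshed linear models, without the size restriction.

The construction combines a tree hierarchy in the style of top trees [11] with Auerbach bases, also called barycentric spanners [12]. The step specific to feeders is Lemma 3, which removes voltage oscillation inside part of the feeder without affecting the rest. We also borrow heavy-path decomposition [13], randomly shifted cuts [14] and Edmonds' greedy argument [15].

Section II gives the model and Section III the construction. Section IV states the main theorems, and Section V works out an example. Proofs are in the appendix.

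## II. Feeder Model and Benchmark

### A. Feeder Structure

The buses form a tree rooted at the substation, bus $0$. Line $w$ joins bus $w$ to its parent and has resistance $r_w\ge0$ and rating $c_w\in(0,\infty]$. The $N\ge2$ members may sit at any buses, and buses may be empty. Member $i$ has net consumption $z_i$ and meter rating $a_i\in(0,\infty)$.

Write $(t,y]$ for the lines on the path from bus $t$ down to bus $y$. In the linearized DistFlow model [16], with constants absorbed into $r_w$, the flows and voltage drops are
$$f_w=\sum_{i\text{ at or below }w}z_i,\qquad v_y=\sum_{w\in(0,y]}r_wf_w .$$
For a voltage band $\delta>0$, the *safe region* is
$$\mathcal K=\{z:\ |z_i|\le a_i,\ |f_w|\le c_w,\ |v_y|\le\delta\ \text{ for all } i,w,y\}.$$
If the actual limits are asymmetric or vary by bus, but the actual region lies between $\mathcal K$ and $\kappa\mathcal K$, our upper bounds hold with an extra factor $\kappa$.

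A feeder is *fully populated* if there is exactly one member per bus other than $0$, all $r_w>0$, and the meter ratings are implied by the other limits. In that case $z\mapsto v$ is a linear bijection.

### B. Payments and Welfare

As in [1], member $i$ has renewable output $b_i$, and the members jointly pay the net energy metering (NEM) bill $P^{\rm NEM}(s)=\max\{\pi^+s,\pi^-s\}$, where $\pi^+\ge\pi^-\ge0$. Welfare is
$$W(z)=\sum_iU_i(b_i+z_i)-P^{\rm NEM}\Big(\sum_iz_i\Big).$$
The utility $U_i$ is concave and continuous on a closed interval of admissible consumption, and is $-\infty$ outside it. We assume this interval contains $b_i$, so that self-supply, $z=0$, is feasible.

### C. Community Operating Envelopes

**Definition 1 (OE system).** An OE system is a finite family of compact convex sets $\mathcal E_j\subset\mathbb R^N$, each containing $0$ and supported on a community $\mathcal C_j$ of members. Its *size* is $\max_j|\mathcal C_j|$. Community $j$ chooses $x^j\in\mathcal E_j$, and the meters read $z=\sum_jx^j$. The system is *safe* if $\mathcal Z:=\sum_j\mathcal E_j\subseteq\mathcal K$.

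A member may belong to many communities, buying in some and selling in others. Three kinds of OE have names.

- A *meter OE* has a single member, as in [1].
- A *PCC OE* consists of an interval for each member's position and an interval for their total. This includes meter OEs.
- A *scalar OE* is a segment. Its members trade in fixed proportions, and the DSO limits one number.

### D. Benchmark and the Price of Envelopes

The benchmark is central dispatch over $\mathcal K$. Let $G(\mathcal Z)=\max_{z\in\mathcal Z}W(z)-W(0)$ be the gain over self-supply.

**Definition 2 (Price).** The price of a safe system is the least $D\in[1,\infty]$ such that $G(\mathcal Z)\ge G(\mathcal K)/D$ for all utilities, outputs and NEM rates. Let $D_k(N)$ be the supremum, over feeders with at most $N$ members, of the infimum price of safe systems of size at most $k$.

**Lemma 1 (Geometric form).** A safe system has price at most $D<\infty$ if and only if $\mathcal K\subseteq D\mathcal Z$.

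*Proof:* Appendix A. ∎

## III. Sectional Operating Envelopes

### A. Construction

We first normalize the feeder without changing $\mathcal K$.

1. Give each member its own leaf, through a zero-resistance line of rating $a_i$.
2. Delete subtrees that contain no member.
3. Insert unrated zero-resistance lines so that the root has one child and no bus has more than two.
4. Merge lines in series, adding resistances and keeping the smaller rating. The voltage at a removed bus lies between those of its neighbors.

This leaves $2N-1$ lines, and each $z_i$ is the flow on a leaf line. We identify each line with its lower bus.

A *section* $S$ consists of a top line $u$ and all lines below it, except those strictly below a chosen bottom line $e$ at or below $u$. Let $t$ be the parent of $u$. The *spine* is $(t,e]$. The *terminals* are $t$, $e$ and the members in $S$. The whole feeder $R$ is a section, with any leaf as its bottom.

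A *flow on $S$* is a vector $g=(g_w)_{w\in S}$ that is conserved at every nonterminal bus. Its *state* and *variation* are
$$\sigma_S(g)=\Big(g_u,\ g_e,\ \sum_{w\in(t,e]}r_wg_w\Big),\qquad V_S(g)=\max_{y\in S}\sum_{w\in(t,y]}r_w|g_w|.$$
The third entry of the state is the *drop*. A flow with zero state, extended by zero, is a flow on the feeder that changes no flow or voltage outside $S$.

By flow decomposition, $g$ is a sum of at most $|S|$ path flows between terminals, each following the direction of $g$ on every line it uses. We call these paths *aligned*. Their absolute values add up to $|g_w|$ on each line.

**Lemma 2 (Splitting).** For an integer $m\ge2$, a section with $n\ge2$ lines is a disjoint union of at most $4m-1$ sections, called its parts. Each part has at most $\lceil n/m\rceil$ lines, and one has the same bottom as the original section.

*Proof:* Appendix B. ∎

**Lemma 3 (Straightening).** Let $f$ be the flow of some $z\in\mathcal K$. Every section $S$ carries a flow $g$ with
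$$\sigma_S(g)=\sigma_S(f),\qquad |g_w|\le c_w\ \ (w\in S),\qquad V_S(g)\le12\delta .$$

*Proof:* Appendix C. ∎

We also use *spanners* [12]. A compact set spanning a $d$-dimensional space contains a basis in which all its points have coordinates in $[-1,1]$. To see this, take $d$ points of largest absolute determinant and apply Cramer's rule.

Starting from $R$, apply Lemma 2 recursively until only single lines remain. Each line lies in at most $H=\lceil\log_m2N\rceil$ sections that are split. For each section $S$, take a spanner of the states arising from $\mathcal K$. Realize its at most three elements by flows $g^{S,l}$ from Lemma 3, which we call *templates*. Then
$$I_Sz=\sum_l\alpha_{S,l}(z)\,g^{S,l}$$
has the same state as $f$, where the coordinates $\alpha_{S,l}$ are linear and lie in $[-1,1]$ on $\mathcal K$.

For a section $S$ with parts $Q$, put
$$\Delta_Sz=\sum_QI_Qz-I_Sz .$$
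The sum $\sum_QI_Qz$ agrees with $f$ on the top and bottom lines of every part, so it is a flow on $S$. The spine of $S$ is a concatenation of spines of parts, so this flow also has the drop of $f$. Hence $\Delta_Sz$ has zero state. On a single line, $I_Sz$ equals $f$. Telescoping over the split sections gives
$$f=I_Rz+\sum_S\Delta_Sz. \tag{1}$$

**Sectional OEs.** Take $m=2$.

1. Decompose each template of $R$ into aligned paths. Each path is a trade.
2. For each split section $S$, take a spanner of $\Delta_S\mathcal K$ and decompose each of its elements into aligned paths. The element has zero state, so each path joins two members and the drops sum to zero.
3. Within each element, subdivide the paths' amounts and pair positive drops with negative drops of equal magnitude. Each pair is a trade, and so is each path with zero drop.
4. Give each trade $p$ the scalar OE $[-p,p]$. Scale all these OEs by the largest common factor that is safe.

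### B. Properties and Structure

1. *Four members per trade.* A typical trade consists of two bilateral exchanges whose voltage effects cancel outside their section.
2. *No private data.* The construction uses only the feeder's parameters.
3. *Independent use.* Every combination of trades respects the meter ratings as well as the network limits. Empty buses take no position.
4. *Scalability.* Section $S$ contributes $O(|S|)$ trades, for a total of $O(N\log N)$.

### C. Member Problem and Pricing

Standard duality decentralizes the optimum of any OE system. The rebate below follows the two-part pricing of [2].

**Lemma 4 (Decentralized pricing).** Suppose each $U_i$ is finite near $b_i$, and let $z^*=\sum_jx^{j*}$ maximize $W$ on $\mathcal Z$. There are an energy price $\pi\in[\pi^-,\pi^+]$ and congestion charges $\lambda_i$ such that:

- $z_i^*$ maximizes $U_i(b_i+z_i)-(\pi+\lambda_i)z_i$;
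- $x^{j*}$ maximizes $\lambda^\top x$ on $\mathcal E_j$.

If each community shares its rent $\lambda^\top x^{j*}\ge0$ among its members as nonnegative lump sums, total payments equal the NEM bill. No member then does worse than it would alone under NEM with its own meter OEs in the system.

*Proof:* Appendix D. ∎

Unlike the price in [1], the congestion charges need not be uniform.

## IV. Welfare Guarantees and Community Size

### A. Radial Feeders

**Theorem 1 (Optimal price for every community size).** With absolute implied constants,
$$D_k(N)=\begin{cases}\infty,&k=1,\\ \Theta(N),&k=2,3,\\ \Theta(\log N/\log k),&4\le k\le N.\end{cases}$$
In particular, the sectional OEs have size at most four and price $O(\log N)$ on every feeder.

*Proof:* Appendices E and F. ∎

The lower bounds cover OEs of every convex shape and any amount of overlap. Overlap is essential: Appendix F also shows that disjoint communities of size below $N$ have unbounded price.

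**Theorem 2 (Meter and PCC envelopes).** On a fully populated path with equal resistances and no line ratings, every safe system of PCC OEs has price at least $2N-1$, whatever its size.

*Proof:* Appendix G. ∎

Moving the limits to the PCC therefore leaves a linear loss. A logarithmic price requires OEs that tie together the proportions in which members trade.

The constants in our proof of Theorem 1 are large. On fully populated feeders they are small, and the leading one can be identified.

**Theorem 3 (Leading constant).** Let $4\le k\le N$. Every fully populated feeder has a safe system of scalar OEs of size at most $k$ and price at most
$$\frac{2\log N}{\log\lfloor k/2\rfloor}+4 .$$
For every integer $\tau\ge2$, there is a fully populated feeder with at most $N$ members on which every safe system of size at most $k$ has price at least
$$\frac{\tau-1}{\tau+1}\Big(\frac{2\log N}{\log(\tau k)}-3\Big). \tag{2}$$

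*Proof:* Appendices F and H. ∎

Taking $\tau=\lceil\log k\rceil$ shows that the worst-case price on these feeders is $(2+o(1))\log_kN$ when $k$ and $\log_kN$ both tend to infinity.

### B. Multiphase and Meshed Networks

On the normalized tree, let each line carry a vector $s_w\in\mathbb R^q$, and let each $z_i$ have at most $q$ entries. At each bus, require the vectors of the incident lines, together with $z_i$ if the bus is member $i$, to lie in a compact convex set symmetric about $0$. Let $\mathcal K$ be the set of $z$ for which these constraints can be met.

This model covers linearized unbalanced feeders with reactive power and bus-dependent limits that are symmetric about the operating point. Three phase voltages with active and reactive flows give $q=9$.

**Theorem 4 (General linear radial models).** In this model there is a safe system of scalar OEs with $\mathcal K\subseteq D\mathcal Z$ and $D=O(q^2\log N)$. Its size is unrestricted.

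*Proof:* Appendix I. ∎

Next, consider a connected meshed network with one member at each bus $1,\dots,N$ and nonbinding meter ratings. Let $v_0=0$ and $z_i=\sum_{j\sim i}(v_i-v_j)/r_{ij}$, with $r_{ij}>0$. The limits are $|v_i-v_j|\le r_{ij}c_{ij}$ and $|v_i|\le\delta_i$, where $0<\delta_i<\infty$.

Let $\rho$ be the shortest-path metric obtained by giving each line length $r_{ij}c_{ij}$ and adding edges $\{0,i\}$ of length $\delta_i$. The *transportation cost space* $\mathrm{TC}(\rho)$ is $\mathbb R^N$ with the norm
$$\|\mu\|_{\rm TC}=\max\{\mu^\top v:\ v_0=0,\ v\text{ is 1-Lipschitz for }\rho\}.$$
Its *$L_1$-distortion* is the infimum distortion of its linear embeddings into finite-dimensional $\ell_1$ spaces.

**Theorem 5 (Meshed networks).** In this model, the infimum price of safe systems of scalar OEs equals the $L_1$-distortion of $\mathrm{TC}(\rho)$. For odd $N\ge3$, systems of size below $N$, of any shape, have unbounded worst-case price.

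*Proof:* Appendix J. ∎

Known embedding theorems now give the order. The distortion is $O(\log N)$ for every metric, by [17], [18] and an observation of Indyk and Thaper; see [19, (1.3)–(1.4)]. Gartland and Ostrovskii [19, Theorem 1.1] proved that it is $\Theta(\log N)$ for the square grid. Scalar OEs therefore achieve price $O(\log N)$ on all these networks. This is optimal on a grid of identical rated lines with slack voltage limits.

## V. A Worked Example

Take the fully populated path with $r_w=\delta=1$ and no line ratings. In voltage coordinates, $\mathcal K$ is the cube $[-1,1]^N$.

| OE design | Best price | $N=20$ |
|---|---|---|
| Meter OEs | $2N^2-1$ | 799 |
| PCC OEs of any size | $2N-1$ | 39 |
| Scalar OEs of size three | $1$ | 1 |

For the first row, the maxima of $z_1,\dots,z_N$ on $\mathcal K$ are $3,4,\dots,4,2$. A box containing $\mathcal K/D$ contains this vector divided by $D$. At that corner, $v_N=\sum_iiz_i=(2N^2-1)/D$, and this is the largest voltage on the smallest such box.

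For the second row, the bound of Theorem 2 is attained by bilateral trades across single lines. Their limits are $1/(2N-1)$ on the first line and $2/(2N-1)$ on the others.

For the third row, the trade $(-1,2,-1)$ among consecutive members changes only the middle voltage. Together with $(2,-1)$ and $(-1,1)$ at the two ends, these trades generate the cube exactly. Unequal line ratings are what force a fourth member in Theorem 1.

## VI. Conclusion

On linearized single-phase radial feeders with symmetric ratings and a common voltage band, community size determines the worst-case cost of independent OEs. The cost falls from linear to logarithmic at four members, and then decreases only as $1/\log k$. Meter and PCC limits cannot reach the logarithmic regime.

These are worst-case statements, and typical losses may be much smaller. Extending the guarantees to nonlinear AC power flow, and reducing the constants for feeders with empty buses or binding meter ratings, remain open.

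## Appendix: Proofs

### A. Proof of Lemma 1

Suppose $\mathcal K\subseteq D\mathcal Z$, and let $z$ be optimal on $\mathcal K$. Then $z/D\in\mathcal Z$, and concavity gives $W(z/D)-W(0)\ge G(\mathcal K)/D$.

If the inclusion fails, separation gives $p$ with $\max_{\mathcal K}p^\top z>D\max_{\mathcal Z}p^\top z$. Choose $\pi^+=\pi^-=\pi\ge\max_i|p_i|$, large outputs $b_i$, and $U_i(d)=(\pi+p_i)d$ on $[0,2b_i]$. Then $W(z)-W(0)=p^\top z$ on $\mathcal K$, so the price exceeds $D$. ∎

### B. Proof of Lemma 2

Put $s=\lceil n/m\rceil$ and visit the buses from the bottom up. Whenever a bus and its still-attached descendants number more than $s$, mark the bus and detach its children. Each mark detaches at least $s$ new buses, and the top is never detached. There are therefore at most $m-1$ marks, and every resulting component has at most $s$ buses.

Also mark the bottom $e$, and then all lowest common ancestors of marked buses. This gives at most $2m-1$ marks. Detaching the children of every marked bus leaves at most $4m-1$ components, each of size at most $s$.

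No component contains two marks, since their lowest common ancestor is marked and detached from its children. A component with one mark is a section with that bottom. A component with none is a whole subtree, and any of its leaves can serve as its bottom. ∎

### C. Proof of Lemma 3

Decompose $f$ on $S$ into aligned paths. The voltage $v$ of $z$ is monotone along each of them and lies in $[-\delta,\delta]$. Hence
$$\sum_{w\text{ on one aligned path}}r_w|f_w|\le2\delta. \tag{3}$$

Let $g'$ be the sum of the paths with an end at $t$ or $e$. It agrees with $f$ on lines $u$ and $e$. The spine lines it uses form an initial segment and a final segment, each covered by a single path. By (3), $\sum_{(t,e]}r_w|g'_w|\le4\delta$.

Let $\eta$ be the total drop of the remaining paths. The drop of $f$ is $v_e-v_t$, so $|\eta|\le6\delta$. Suppose $\eta\ge0$; the other case is symmetric. Sum the remaining paths that have positive drop, and scale the sum by a factor in $[0,1]$ so that its drop is $\eta$. Call the result $g''$. It is nonnegative on the spine, so $\sum_{(t,e]}r_w|g''_w|=\eta$.

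Put $g=g'+g''$. It has the state of $f$, it satisfies $|g_w|\le|f_w|$, and the spine contributes at most $10\delta$ to its variation.

Now consider the stretch from the spine down to a bus $y$ off the spine. Every retained path uses a spine line. If it also uses a line of this stretch, it uses all earlier lines of the stretch. The used lines therefore lie on one aligned path, and they contribute at most $2\delta$ by (3). Thus $V_S(g)\le12\delta$. ∎

### D. Proof of Lemma 4

The function $W$ is finite near $0\in\mathcal Z$. Optimality therefore gives $\pi\in\partial P^{\rm NEM}(\sum_iz_i^*)$ and supergradients $\pi+\lambda_i$ of $U_i$ at $b_i+z_i^*$ such that $z^*$ maximizes $\lambda^\top z$ on $\mathcal Z$. Since $\mathcal Z$ is a sum, each $x^{j*}$ maximizes $\lambda^\top x$ on $\mathcal E_j$. The rents are nonnegative because $0\in\mathcal E_j$. Net payments total $\pi\sum_iz_i^*=P^{\rm NEM}(\sum_iz_i^*)$.

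Finally, $P^{\rm NEM}(z_i)\ge\pi z_i$, so a standalone choice $z_i$ earns at most
$$\big[U_i(b_i+z_i)-(\pi+\lambda_i)z_i\big]+\lambda_iz_i .$$
The bracket is largest at $z_i^*$. The last term is at most the rent of member $i$'s meter OEs. ∎

### E. Proof of Theorem 1: Upper Bounds

The *load* of a family $(\mathcal E_j)$ on a linear functional $\varphi$ is $\sum_j\max_{\mathcal E_j}|\varphi|$. Suppose that $\mathcal K\subseteq\sum_j\mathcal E_j$, and that the loads on each $f_w$ and $v_y$ are at most $Dc_w$ and $D\delta$. Then $(\mathcal E_j/D)$ is safe and has price at most $D$. By (1), it suffices to cover $I_R\mathcal K$ and each $\Delta_S\mathcal K$ with small loads.

The segments from step 1 of the sectional OEs cover $I_R\mathcal K$ and involve at most two members each. Because the paths are aligned, their loads are at most $3c_w$ and $36\delta$. We use them in all three cases below.

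*Four members.* Take $m=2$. A split section has at most seven parts, so $\Delta_S\mathcal K$ spans at most 24 dimensions. Each of its elements $g$ satisfies
$$|g_w|\le6c_w,\qquad V_S(g)\le24\cdot12\delta=288\delta .$$
The trades made from a spanner element $g$ sum to $g$, so their segments cover $[-g,g]$. All the segments from $S$ together therefore cover $\Delta_S\mathcal K$.

Every such trade has zero state, so it loads nothing outside $S$. Inside $S$, alignment bounds the loads of the trades from $g$ by $|g_w|$ and $V_S(g)$. Section $S$ thus contributes at most $144c_w$ and $6912\delta$. Each line lies in at most $H$ split sections, which gives
$$D\le36+6912\lceil\log_22N\rceil .$$

*Two members.* Omit the pairing, and give each path its own segment. The line loads are unchanged. A section can now load buses below its bottom, but still by at most $6912\delta$. There are fewer than $2N$ split sections, so $D_3(N)\le D_2(N)=O(N)$.

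*Large communities.* For $4\le k<192$, the four-member bound suffices. Otherwise take $m=\lfloor k/96\rfloor\ge2$.

Write a template $g$ as a nonnegative combination of aligned unit paths. Consider all nonnegative weights on these paths that give the same state and the same total weight. They form a polytope defined by at most four equations, so its vertices have at most four nonzero entries.

Express the original weights as a mixture of vertices. This gives a finitely valued random flow $\tilde g$ with
$$\sigma_S(\tilde g)=\sigma_S(g),\qquad \mathbb E\tilde g=g,\qquad \mathbb E|\tilde g_w|=|g_w|,$$
and each outcome involves at most eight members.

Fix a split section $S$. Replace the templates of $S$ and of its parts by these random flows, obtaining linear maps $\tilde I_Q$, $\tilde I_S$ and $\tilde\Delta_S$. For each outcome, issue the set $\tilde\Delta_S\mathcal K$ multiplied by that outcome's probability. This set is compact and convex, contains $0$, and involves at most $4m\cdot3\cdot8\le k$ members. The sum of these sets contains $\Delta_S\mathcal K$, because $\mathbb E\tilde\Delta_S=\Delta_S$.

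States are preserved in every outcome, so nothing outside $S$ is loaded. A line of $S$ receives load at most $6c_w$. For a bus $y$ in a part $Q$, let $t_Q$ and $t_S$ be the upper terminals of $Q$ and $S$. Then
$$v_y(\tilde\Delta_Sz)=v_{t_Q}(z)-v_{t_S}(z)+\sum_{w\in(t_Q,y]}r_w(\tilde I_Qz)_w-\sum_{w\in(t_S,y]}r_w(\tilde I_Sz)_w .$$
The expected maximum of its absolute value over $\mathcal K$ is at most $2\delta+36\delta+36\delta$. Hence
$$D\le36+74\lceil\log_m2N\rceil=O(\log N/\log k).\qquad∎$$

### F. Lower Bounds in Theorems 1 and 3

For a linear functional $\varphi$, let $\|\varphi\|_j=\max_{\mathcal E_j}\varphi-\min_{\mathcal E_j}\varphi$. This is a seminorm. Define $\|\varphi\|_{\mathcal K}$ in the same way. By Lemma 1, a safe system of price $D$ satisfies
$$\|\varphi\|_{\mathcal K}/D\le\sum_j\|\varphi\|_j\le\|\varphi\|_{\mathcal K}. \tag{4}$$

*Disjoint communities and $k=1$.* Put all members, with $a_i=1$, at one bus behind a line of rating $\varepsilon$. The total position of any one community is at most $\varepsilon$ in absolute value. A unit transfer between members of different communities belongs to $\mathcal K$. Hence $D\ge1/\varepsilon$.

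*Three members.* Take a fully populated path with $n=2\lfloor N/2\rfloor$ members and $r_w=\delta=1$. Odd lines have rating $\varepsilon$, and even lines are unrated. Then $\|f_2\|_{\mathcal K}\ge2$. For $l\ge2$, the flows $f_2=\mp1$, $f_{2l}=\pm2$, with all others zero, give $\|f_{2l}\|_{\mathcal K}\ge4$. These widths sum to at least $2n-2$.

Put $\omega_j=\sum_{w\text{ odd}}\|f_w\|_j$, so that $\sum_j\omega_j\le n\varepsilon$. A community of at most three members contains both ends of at most one even line. On $\mathcal E_j$, every other even line carries either zero or the flow of an adjacent odd line. Since $v_n=\sum_wf_w$, the exceptional line has width at most $\|v_n\|_j+n\omega_j$. Therefore
$$\sum_{w\text{ even}}\|f_w\|_j\le\|v_n\|_j+2n\omega_j .$$
Summing over $j$ and using (4) gives $(2n-2)/D\le2+2n^2\varepsilon$. Letting $\varepsilon\to0$ yields $D_2(N)\ge D_3(N)\ge N-2$.

*General $k$.* Let $B=\tau k$ and $h=\lfloor\log_BN\rfloor$. If $h=0$, the bound (2) is trivial. Otherwise attach to the substation a fully populated complete $B$-ary tree with levels $1,\dots,h$. It has at most $N$ members. Take $r_w=\delta=1$ and no line ratings, so that $\mathcal K$ is the cube in voltage coordinates.

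Give a bus at level $l$ the weight $\mu_w=B^{1-l}$. Each level has total weight one, so
$$\sum_w\mu_w\|f_w\|_{\mathcal K}=4h-2 .$$

Fix a community $j$, and let $T$ be the set of nonroot buses with a member of $\mathcal C_j$ at or below them. Each bus has at most $k$ children in $T$. On $\mathcal E_j$, flows vanish outside $T$. Since $f_w=v_w-v_{\mathrm{parent}(w)}$,
$$\sum_w\mu_w\|f_w\|_j\le\Big(1+\frac1\tau\Big)\sum_{w\in T}\mu_w\|v_w\|_j .$$

For $w\in T$, consider the leaves whose root path has $w$ as its last bus in $T$. They have total weight at least $(1-1/\tau)\mu_w$, and on $\mathcal E_j$ their voltages equal $v_w$. These sets of leaves are disjoint, so
$$\Big(1-\frac1\tau\Big)\sum_{w\in T}\mu_w\|v_w\|_j\le\sum_{y\text{ leaf}}\mu_y\|v_y\|_j .$$

Combine the two inequalities, sum over $j$, and apply (4). The result is
$$\frac{4h-2}{D}\le2\,\frac{\tau+1}{\tau-1},$$
which implies (2). For $k\ge4$, taking $\tau=3$ gives $D\ge\max\{1,(\log_kN-3)/2\}\ge\frac15\log_kN$. ∎

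### G. Proof of Theorem 2

Rescale so that $r_w=\delta=1$. Consider a PCC OE with member limits $\underline x_i,\overline x_i$ and upper total limit $M$. Start every member at its lower limit. Raise $x_N,x_{N-1},\dots$ in turn to their upper limits, stopping if the total reaches $M$.

The final total is nonnegative, so this point belongs to the OE. Its flows are
$$f_w=\min\Big\{\sum_{i\ge w}\overline x_i,\ M-\sum_{i<w}\underline x_i\Big\}.$$
Both expressions bound $f_w$ throughout the OE, so the point maximizes all flows at once.

The sum of these points over all communities maximizes all flows on $\mathcal Z$. By Lemma 1, it has $f_1\ge1/D$ and $f_w\ge2/D$ for $w\ge2$. Safety gives $1\ge v_N\ge(2N-1)/D$. ∎

### H. Upper Bound in Theorem 3

Put $m=\lfloor k/2\rfloor$ and $\ell_w=\min\{r_wc_w,2\delta\}$. In voltage coordinates, $\mathcal K$ is defined by $|v_w|\le\delta$ and $|v_w-v_{\mathrm{parent}(w)}|\le\ell_w$.

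Let $T_w$ be the subtree at $w$. For each child $u$ of the root, form the *piece* $\{w\in T_u:|T_w|>|T_u|/m\}$, and recurse on the subtrees hanging from it. A piece contains at most $m-1$ pairwise incomparable buses. Every root path meets at most $h=1+\log_mN$ pieces.

Set $\Lambda=2\delta/h$ and choose $\theta$ uniformly in $[0,\Lambda)$. Measure depth with the lengths $\ell_w$, and *cut* each line whose half-open depth interval meets $\theta+\Lambda\mathbb Z$. Line $w$ is cut with probability at most $\ell_w/\Lambda$. Every downward run of uncut lines has length below $\Lambda$.

For $w$ in a piece with top $u$, let $A_w$ be $T_w$ minus the subtrees at the cut lines of that piece strictly below $w$. The voltage pattern $\mathbf 1_{A_w}$ changes across at most $m$ lines, so it involves at most $2m\le k$ members. Define
$$(\gamma_w,\beta_w)=\begin{cases}(v_w-v_{\mathrm{parent}(w)},\ \ell_w),&w\text{ uncut},\\ (v_w-v_{\mathrm{parent}(u)},\ 2\delta),&w\text{ cut}.\end{cases}$$
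Then $|\gamma_w|\le\beta_w$ on $\mathcal K$. Moreover, $v=\sum_w\gamma_w\mathbf 1_{A_w}$, because along any root path the terms from each piece telescope to the voltage change across that piece.

For each of the finitely many cut sets, issue the segments $[-\beta_w,\beta_w]\mathbf 1_{A_w}$ multiplied by its probability. Their sum covers $\mathcal K$.

In every outcome, each piece on the root path of a bus loads that bus by at most $2\delta+\Lambda$. The total is at most $(2h+2)\delta$. The voltage difference across line $w$ is loaded only by its own piece. This load is $\ell_w$ if $w$ is uncut and at most $4\delta+\Lambda$ if it is cut. Its mean is at most
$$\ell_w+\frac{\ell_w}{\Lambda}(4\delta+\Lambda)=(2h+2)\ell_w .$$
Dividing all segments by $2h+2=2\log_mN+4$ completes the proof. ∎

### I. Proof of Theorem 4

Absorb the root's constraint into that of its child. Let $\mathcal X$ be the set of feasible vectors $x=(s,z)$. It is compact, convex and symmetric. Use the hierarchy of sections with $m=2$.

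The *variables* of a section are those appearing in the constraints at its buses. Its *interface* consists of $s_u$ and the vectors on the lines just below its bottom. For a single line, count all its variables as interface. An interface has dimension at most $3q$, and the other variables of a section appear in no outside constraint.

For each $S$, take a spanner of the interface values arising from $\mathcal X$, and lift its elements to points of $\mathcal X$. Let $I_Sx$ be the corresponding linear combination of these points, restricted to the variables of $S$. It agrees with $x$ on the interface and satisfies the constraints of $S$ dilated by $3q$.

The vectors $I_Qx$ of the parts agree on shared variables, so they can be glued together. Subtract $I_Sx$ from the glued vector to obtain $\Delta_Sx$, which vanishes on the interface of $S$. Extended by zero, it lies in $6q\mathcal X$ and affects no constraint outside $S$. As in (1), $x=I_Rx+\sum_S\Delta_Sx$.

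Each $\Delta_S\mathcal X$ spans at most $24q$ dimensions, so a spanner covers it by at most $24q$ segments. At most $3q$ segments in $\mathcal X$ cover $I_R\mathcal X$. Each constraint belongs to at most $H$ split sections. The sum of all the segments therefore lies between $\mathcal X$ and $(3q+144q^2H)\mathcal X$. Rescale and project onto $z$. ∎

### J. Proof of Theorem 5

The map $v\mapsto z$ is invertible. In voltage coordinates, $\mathcal K$ is the set of 1-Lipschitz functions for $\rho$ that vanish at $0$. Since $\mathcal K$ is symmetric, replacing $\mathcal Z$ by $(\mathcal Z-\mathcal Z)/2$ preserves the inclusions $\mathcal K/D\subseteq\mathcal Z\subseteq\mathcal K$. We may therefore take $\mathcal Z=\sum_j[-g_j,g_j]$.

In terms of support functions, the inclusions read
$$\|\mu\|_{\rm TC}/D\le\sum_j|\mu^\top g_j|\le\|\mu\|_{\rm TC}\qquad\text{for all }\mu .$$
They say that $\mu\mapsto(\mu^\top g_j)_j$ is a suitably scaled linear embedding of distortion at most $D$. Every linear map into a finite-dimensional $\ell_1$ space has this form. The proof of Lemma 1 applies unchanged, which gives the first claim.

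For the second claim, take a ladder with $n=(N+1)/2$ rungs and the substation at a corner. Let $r_{ij}=\delta_i=1$. The rungs are unrated, and the rail lines have rating $\varepsilon$.

A community of size below $N$ omits a member at some rung. On its OE, that rung's flow is a signed sum of at most two rail flows. Any two rung flows differ by a signed sum of distinct rail flows. The flow $\varphi$ on the substation's rung thus satisfies
$$\|\varphi\|_j\le2\sum_{w\text{ rail}}\|f_w\|_j .$$
Since $\|\varphi\|_{\mathcal K}=2$, summing over $j$ and using (4) gives $2/D\le8n\varepsilon$. The price is unbounded as $\varepsilon\to0$. ∎
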